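# Bayesian nonparametric Markov random fields on a fixed image: recovery or shattering

Claude

*Autonomous unpublished manuscript*

**Abstract** Stick-breaking priors with a Potts interaction are meant to segment an image without fixing the number of segments or the amount of smoothing. We determine when the exact posterior does so. The image has finitely many connected Lipschitz regions with distinct intensities. It is observed on a grid of side $L\to\infty$ in dimension $d\ge2$, with free boundary, under Poisson noise or Gaussian noise of known covariance. The interaction parameter is learned from the data, with no fixed upper bound. Define the excess of a region as its lattice perimeter minus $2d$ times its volume. If every region has less than half of the total excess, Dirichlet and Pitman–Yor posteriors recover the segmentation, at any fixed contrast. If one region has more than half, the others are recovered, but that region is shattered into at least $L^{1/2-o(1)}$ clusters, each covering a vanishing fraction of it. Separate objects surrounded by a background always fall in the second case. The cause is the order–disorder transition of Potts models with many states. Truncating the prior at $L^\gamma$ states restores recovery for all the images considered if $0<\gamma<1/2$, and leaves the dichotomy unchanged if $\gamma>1/2$.

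**Keywords** Hidden Markov random fields · Bayesian nonparametrics · Image segmentation · Posterior consistency · Number of clusters · Phase coexistence

## 1 Introduction

A hidden Potts model for image segmentation requires two choices, the number of labels and the strength $\beta$ of the spatial interaction. Lü, Arbel and Forbes [17] proposed to leave both to the data. In their Bayesian nonparametric Markov random field (BNP-MRF), the Potts model has infinitely many labels, its external field is given by stick-breaking weights, and $\beta$ is estimated. They asked how the Markov term changes the clustering produced by a nonparametric prior, and they assessed the method by its Rand index against reference segmentations.

In the present paper, we study whether the posterior finds the segments of a fixed image. For independent data, the known failure of Dirichlet process mixtures is mild: they produce too many clusters, but the extra ones hold a vanishing share of the observations. One may expect spatial smoothing to improve on this. We show that it can instead make the failure macroscopic, and we identify the images on which it does.

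Our results concern the exact posterior on a regular grid with free boundary, for images with finitely many connected Lipschitz regions. The noise may be Poisson, or Gaussian with known covariance. Each region $R$ of the unit cube receives the number $\mathrm{Per}(R)-2d|R|$. The segmentation is recovered if each of these numbers is smaller than the sum of the others. A region whose number exceeds that sum is broken into polynomially many negligible clusters. The criterion does not involve the contrast or the stick-breaking parameters, and only the case of equality is left open. We also show that truncating the prior, usually done for computational reasons, removes the failure, and we find the critical exponent of the truncation level.

Earlier results are discussed in Section 2. The model and assumptions are given in Section 3 and the main theorems in Section 4. Section 5 states the estimates behind them, and Section 6 applies the criterion to some images. The proofs follow the conclusion, in the Appendix.

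## 2 Related work

The prior studied here comes from [2, 17]. It differs from the partition models of [19, 22], which multiply an exchangeable partition law by a Potts term and normalize once. In a BNP-MRF the normalizing constant depends on the weights, and this dependence is central to our results. The predictive rule in [17, Section 4] is derived without it and is not used below. For Bayesian estimation of $\beta$ with finitely many labels, see [20].

For independent data, inconsistency for the number of clusters is proved in [18] and extended in [1]. A prior on the concentration parameter removes it for certain kernels [5]. Ascolani [4] shows that, for well-specified Dirichlet process location mixtures, the proportion of observations in extra clusters vanishes. He also shows that a logarithmic truncation level reproduces the exact posterior clustering. Both properties can fail in our setting.

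Comets and Gidas [9] prove consistency of maximum likelihood for parametric hidden fields when the labels are drawn from the model. For a fixed image, posterior contraction is known for priors on the boundary of one object [16]. It is also known for spanning-tree priors with a bounded number of clusters and a penalty depending on the sample size (see [6] and references there). We are not aware of a corresponding result for a Potts prior with infinitely many labels and a learned interaction.

Our tools come from statistical mechanics. We use the Edwards–Sokal representation [10] with external fields [7]. The order–disorder transition for many states was proved in [14], and our contours follow the Pirogov–Sinai treatment in [15]. The shift of this transition under free boundary conditions is studied in [8]. We need an estimate that is uniform over infinite weight sequences, which we derive from the cluster expansion of [13]. The passage from small prior predictive probability to small posterior probability is standard [12].

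## 3 BNP-MRF mixture models for a fixed image

Let $d\ge2$ and $\Lambda=\{1,\dots,L\}^d$, and write $i\sim j$ for nearest neighbours in $\Lambda$. We put
$$n=L^d,\qquad s=L^{d-1},\qquad t=s\log L .$$

### 3.1 The prior

The model of [17] is
$$\theta_k\overset{\rm iid}{\sim}G_0,\qquad \tau_k\overset{\rm ind}{\sim}\mathcal B(1-\sigma,\alpha+k\sigma),\qquad \pi_k=\tau_k\prod_{l<k}(1-\tau_l),\tag{1}$$
$$p(z\mid\pi,\beta)=\frac1{Z(\pi,\beta)}\prod_{i\in\Lambda}\pi_{z_i}\,\exp\Big(\beta\sum_{i\sim j}\mathbf 1\{z_i=z_j\}\Big),\qquad y_i\mid z,\theta\overset{\rm ind}{\sim}f(\cdot\mid\theta_{z_i}).\tag{2}$$
Here $0\le\sigma<1$ and $\alpha>-\sigma$ are fixed, or have any fixed prior. The Dirichlet process corresponds to $\sigma=0$. Truncation at level $H$ means setting $\tau_H=1$, and $H=\infty$ is the full model.

We give $\beta>0$ a fixed independent prior whose density is at least $e^{-C\beta}$ for large $\beta$, for instance a gamma prior. The marginal likelihood of $\beta$ is denoted by $m(y\mid\beta)$.

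### 3.2 The true image

The grid is partitioned into $K\ge2$ sets $V_1,\dots,V_K$. Under the true law $P^0$, with density $p^0$, the observations are independent and $y_i\sim f_a=f(\cdot\mid\theta_a^0)$ for $i\in V_a$. The number $K$ and the distinct values $\theta^0_a$ do not depend on $L$.

For finite $A\subset\mathbb Z^d$, let $b(A)$ be the number of edges of $\mathbb Z^d$ with exactly one end in $A$. Its continuous analogue is
$$\mathrm{Per}(A)=\sum_{j=1}^d|D_j\mathbf 1_A|(\mathbb R^d).$$
For a Lipschitz set, this is the integral over the boundary of the $\ell^1$ norm of the unit normal. Both quantities include the part of the boundary that lies on the frame of the image.

**Assumption 1** When $\Lambda$ is rescaled to the unit cube, the pixels of $V_a$ converge in measure to a nonempty connected open set $R_a$ with Lipschitz boundary, and $b(V_a)/s\to\mathrm{Per}(R_a)$.

This holds for the usual digitizations of polyhedra and balls. The *excess* of $A\subset[0,1]^d$ is
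$$J(A)=\mathrm{Per}(A)-2d|A| .$$
The Loomis–Whitney inequality gives $\mathrm{Per}(A)\ge2d|A|^{1-1/d}$, so $J(A)>0$ whenever $0<|A|<1$. We write $J_a=J(R_a)$ and $J_{\rm tot}=\sum_aJ_a$, and we number the regions so that $J_1=\max_aJ_a$.

### 3.3 The noise

**Assumption 2** The parameter $\theta$ ranges over an open subset of a Euclidean space, and $f>0$. For all $a,a'\le K$:

1. There is a bounded function $\psi_a$ with $\int\psi_af_a=0$ and $\int\psi_af(\cdot\mid\theta)\ge\min(|\theta-\theta^0_a|^2,1)$ for every $\theta$.
2. $\int f_{a'}^2/f_a<\infty$.
3. Near $\theta^0_{a'}$, the density of $G_0$ is bounded away from zero, and $\theta\mapsto\log f(y\mid\theta)$ is Lipschitz with an $f_a$-integrable constant.

Suppose that $G_0$ has a positive continuous density. The assumption then holds for Gaussian noise with known covariance, which we may take to be the identity. Indeed, for suitable constants, $\psi_a(y)=c_1-c_2e^{-|y-\theta_a^0|^2/2}$ has mean proportional to $1-e^{-|\theta-\theta^0_a|^2/4}$.

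It also holds for Poisson counts. With $u=e^{-\theta^0_a/2}$, the function $\mathbf 1\{y=0\}-2u\,2^{-y}+u^2$ has mean $(e^{-\theta/2}-u)^2$.

## 4 Posterior partition and number of clusters

We measure the error of the denoised image by
$$\ell=\sum_a\sum_{i\in V_a}\min(|\theta_{z_i}-\theta^0_a|^2,1).$$
Two behaviours of a posterior draw $(z,\theta,\beta)$ will occur.

**Recovery.** There are distinct labels $k_1,\dots,k_K$ such that $z_i=k_a$ for all but $o(n)$ pixels of each $V_a$. Moreover,
$$\beta=\Big(\frac1{4d}+o(1)\Big)\log L,\qquad \ell=nL^{-1/2+o(1)}.$$

**Shattering.** There are distinct labels $k_2,\dots,k_K$ such that $z_i=k_a$ for all but $o(n)$ pixels of each $V_a$ with $a\ge2$. The set $V_1$ carries at least $L^{1/2-o(1)}$ labels, and the most frequent of them covers $o(n)$ of its pixels. Moreover,
$$\beta=\Big(\frac1{2d}+o(1)\Big)\log L,\qquad \ell=nL^{-1/2+o(1)}.$$

Such a statement holds *within $\varepsilon$* if it holds with every $o(1)$ bounded in absolute value by $\varepsilon$ and every $o(n)$ bounded by $\varepsilon n$. It *holds under the posterior* if, for each $\varepsilon>0$, the posterior probability that it holds within $\varepsilon$ tends to one in $P^0$-probability.

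**Theorem 1 (Recovery or shattering)** *Let Assumptions 1 and 2 hold, and let $H=\infty$.*

1. *If $J_1<J_{\rm tot}/2$, recovery holds under the posterior.*
2. *If $J_1>J_{\rm tot}/2$, shattering holds under the posterior.*

**Theorem 2 (Critical truncation level)** *Let Assumptions 1 and 2 hold.*

1. *If $K\le H\le L^\gamma$ for some fixed $\gamma<1/2$, recovery holds under the posterior, whatever the values of the $J_a$.*
2. *If $H\ge\sqrt L$, both conclusions of Theorem 1 remain valid.*

The proofs are completed in Appendix A.4. We show there that both theorems also hold when $\beta$ has no prior and is set to a maximizer of $m(y\mid\beta)$ over $[0,n]$.

*Remark 1* Shattering is a failure of the partition. The denoised image is consistent in both cases, with the same error exponent, so most pixels of $V_1$ have nearly the correct parameter.

*Remark 2* The choice $H=\lceil\log L\rceil$ gives recovery without knowledge of $K$, of the contrast or of the geometry. When $J_1>J_{\rm tot}/2$, this truncated posterior and the full posterior are asymptotically mutually singular as laws on partitions.

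## 5 Analysis using the random-cluster representation

We first give the heuristic behind the criterion. An ordered region, which is mostly filled with one label, pays $\beta/2$ for each boundary edge, including those on the frame. The normalizing constant refunds the cost of the frame in proportion to volume. The net cost is $\beta sJ_a/2$.

At the order–disorder transition, which requires about $e^{d\beta}$ labels, one region can instead be filled with independent labels at no surface cost. Only one region can be treated in this way, because the disordered phase has a single emission law.

The data tolerate a density of wrong pixels of order $\sqrt{s/n}=L^{-1/2}$. This density is about $e^{-2d\beta}$ with few labels and $e^{-d\beta}$ at the transition. Disorder therefore doubles the required value of $\beta$, and it wins when $2(J_{\rm tot}-J_1)<J_{\rm tot}$. The prior cost of $\sqrt L$ labels is negligible on the scale $t$.

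### 5.1 Components and skeletons

Put $v=e^\beta-1$. Since $e^{\beta\mathbf 1\{z_i=z_j\}}=1+v\mathbf 1\{z_i=z_j\}$, the law of $z$ in (2) is a marginal of
$$p(z,\omega)=Z^{-1}v^{|\omega|}\prod_i\pi_{z_i}\;\mathbf 1\{z\text{ is constant on each component of }\omega\}.\tag{3}$$
Here $\omega$ is a set of edges of $\Lambda$, called open. All other edges of $\mathbb Z^d$ are closed. Given $\omega$, the connected components have independent labels, and singletons have labels with law $\pi$. Define
$$\rho=\max_k\pi_k,\qquad \lambda=v^d\rho,\qquad \kappa=\lambda v^{-d/L},\qquad S_j=\sum_k\pi_k^j .$$

A component $B$ with $e(B)$ open edges has weight $v^{e(B)}S_{|B|}$, and it has $b^+(B)=2d|B|-2e(B)$ closed half-edges. If $|B|\ge2$, then
$$b^+(B)\ge b(B)\ge\max\{4d-2,\;2d|B|^{1-1/d}\},\qquad b^+(B)-2d\ge b^+(B)/3\ge2 .\tag{4}$$
Since $\rho^j\le S_j\le\rho^{j-1}$, its weight satisfies
$$v^{e(B)}S_{|B|}\le v^{-(b^+(B)-2d)/2}\lambda^{|B|-1}.\tag{5}$$
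We write $b^+(\omega)$ for the sum of $b^+(B)$ over the components with $|B|\ge2$.

A vertex is *full* if its $2d$ edges are open, *isolated* if they are all closed, and *mixed* otherwise. Two vertices are $*$-adjacent if their $\ell^\infty$ distance is one. A *contour* is a $*$-connected component of the set of mixed vertices. It is *small* if its $\ell^\infty$ diameter is at most a constant $r$, to be chosen.

The *hull* of a small contour is the set of vertices that cannot be joined to infinity by a nearest-neighbour path avoiding the contour. It lies in the bounding box of the contour, so it has at most $\bar r=(r+1)^d$ vertices. The *shell* consists of the vertices outside the hull that are $*$-adjacent to it, or equivalently to the contour.

By a theorem of Kesten [21, Theorem 4], the shell of a finite $*$-connected set is nearest-neighbour connected. Our shell contains no mixed vertex, so it is entirely full or entirely isolated. Any other contour avoids the shell, and hence lies either inside the hull or outside both hull and shell. It follows that the maximal hulls of small contours are at distance at least two from each other and from the large contours.

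The *skeleton* $\bar\omega$ is obtained by giving all edges that meet a maximal hull the state of the edges of its shell. This removes the small contours and changes no edge at a vertex outside the hulls. Let $U$ be the set of isolated vertices of $\bar\omega$ in $\Lambda$, and put
$$h=\sum_{B}\Big(b^+(B)-2d-\frac{2d|B|}L\Big),\qquad \chi=\begin{cases}2^{|U|}&\text{if }\kappa>4,\\ 1&\text{if }\kappa\le4,\end{cases}$$
where the sum runs over the components of $\bar\omega$ with $|B|\ge2$. The ratio $h/s$ is a discrete total excess.

**Proposition 1 (Uniform surface estimate)** *Let $\eta>0$ and fix $r\ge6d/\eta$. For large $L$, every probability vector $\pi$ and every $\beta\ge(\log L)/(5d)$,*
$$\mathbb E_{\pi,\beta}\big[(v^{1/2}L^{-\eta})^h\,\chi\big]\le L^{3d\eta s}.$$

### 5.2 Matching bounds

In the cases where Theorems 1 and 2 assert recovery, put $I=J_{\rm tot}/2$. Where they assert shattering, put $I=J_{\rm tot}-J_1$.

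**Proposition 2 (Lower bound on the evidence)** *In each of these cases, for every $\varepsilon>0$ there are numbers $\beta_L\in[(\log L)/(4d),\log L]$ such that, with $P^0$-probability tending to one,*
$$m(y\mid\beta)\ge p^0(y)\exp\Big\{-\Big(\frac I{4d}+\varepsilon\Big)t\Big\}\qquad\text{whenever }|\beta-\beta_L|\le1/n .$$

**Proposition 3 (Upper bound on other outcomes)** *In each of these cases, there are sets $\mathcal Y_L$ with $P^0(\mathcal Y_L)\to1$ and the following property. Let $\mathcal F_\varepsilon$ be the event that the asserted behaviour does not hold within $\varepsilon$. For every $\varepsilon>0$ there is $c>0$ such that, for large $L$ and all $(\pi,\theta,\beta)$ allowed by the truncation,*
$$\mathbb P(\mathcal F_\varepsilon,\ y\in\mathcal Y_L\mid\pi,\theta,\beta)\le\exp\Big\{-\Big(\frac I{4d}+c\Big)t\Big\}.$$

The three propositions are proved in Appendices A.1 to A.3.

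## 6 Application to image segmentation

Under recovery, the Rand index between a posterior draw and the truth tends to one. Under shattering, almost all pairs within $V_1$ are wrongly separated and almost all other pairs are treated correctly. The index then tends to $1-|R_1|^2$. We take $H=\infty$ in the following examples.

*Objects on a background.* Suppose that the objects $R_2,\dots,R_K$ have disjoint closures inside the open cube, and that $R_1$ is the background. Then
$$J_1=\sum_{a\ge2}\big(\mathrm{Per}(R_a)+2d|R_a|\big)>\sum_{a\ge2}J_a .$$
The background is shattered, whatever the contrast. For a centred square of side $1/2$ in the plane, the Rand index tends to $7/16$ and there are at least $n^{1/4-o(1)}$ clusters.

*Two regions.* Let $\varphi_a$ be the fraction of the frame that borders $R_a$. Then $J_a$ is the perimeter of the common interface plus $2d(\varphi_a-|R_a|)$. Unless $\varphi_a=|R_a|$, the region whose share of the frame exceeds its share of the volume is shattered.

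*Stripes.* A vertical stripe of width $w$ in the unit square has excess $2-2w$. Of two unequal stripes, the narrower is shattered. Three stripes have $J_{\rm tot}=4$ and are always recovered.

## 7 Conclusion and perspectives

Under Assumptions 1 and 2, and apart from the tie $J_1=J_{\rm tot}/2$, geometry alone decides whether a BNP-MRF with learned interaction finds the segments of an image. An unlimited supply of labels gives the prior a disordered phase, which the posterior may use to describe a homogeneous region. A slowly growing truncation level prevents this and still adapts to the number of regions.

The results are asymptotic and concern the exact posterior. They do not cover the unknown cluster covariances, irregular superpixel graphs or variational algorithm used in the experiments of [17]. It would be useful to know which of these features change the criterion, and what happens at the tie.

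## A Appendix

Constants $c,C>0$ may depend on $d$, $r$ and the fixed ingredients of the problem, but not on $L,\pi,\theta,\beta$. Throughout, $L$ is large. For $A\subset\mathbb Z^d$, let $A^\circ$ be the set of its vertices at $\ell^\infty$ distance at least three from its complement.

### A.1 Proof of Proposition 1

By (4), each term of $h$ is at least $-2d$, and it is nonnegative if $|B|\le n/3^d$. This gives the first of the bounds
$$h\ge-2d\,3^d,\qquad h\ge b^+(\bar\omega)/3-2ds,\tag{6}$$
and the second follows directly from (4).

*Step 1: polymers.* A *polymer* is the hull of a small contour together with the states of the edges meeting it. It is *ordered* if its shell is full and *disordered* otherwise. There are finitely many polymers up to translation. A family of polymers is *compatible* if the hulls are at mutual distance at least two.

A configuration is determined by its skeleton and the compatible family of its maximal polymers. Conversely, a compatible family can be inserted into a configuration wherever hull and shell are full (for ordered polymers) or isolated (for disordered ones). Different families give different configurations.

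The weight $w_0$ of a disordered polymer is the product of the weights of its components. At least one of them is not a singleton. If $\kappa\le4$, then (5) gives
$$w_0\le v^{-1}(4v^{d/L})^{\bar r}\le v^{-1/2}.$$

Put $\tilde\lambda=\max(\lambda,1/2)$ and $\tilde\rho=v^{-d}\tilde\lambda\ge\rho$. An ordered polymer closes $x\ge1$ edges and detaches $j\ge0$ components $B_1,\dots,B_j$ inside its hull. It disconnects nothing else, because its shell is connected and full. Define its weight by
$$w_1=v^{-x}\prod_{i\le j}S_{|B_i|}\,\tilde\rho^{\,-|B_i|}\le v^{-x}\tilde\rho^{\,-j}.$$
If $j\ge1$, each $B_i$ has at least $2d$ closed half-edges, and so does the surrounding component. Hence $x\ge d+dj$, and
$$w_1\le v^{-1}\quad\text{if }j=0,\qquad w_1\le v^{-d}\tilde\lambda^{-j}\le Cv^{-d}/\tilde\lambda\quad\text{if }j\ge1 .\tag{7}$$

Let $\Xi_0(A)$ be the sum, over compatible families of disordered polymers with hulls in $A$, of the product of their weights. Define $\Xi_1(A)$ in the same way for ordered polymers.

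We use a standard consequence of the cluster expansion [13], [11, Chapter 5]. If the weights are nonnegative, translation invariant and smaller than a constant depending on $d$ and $r$, there is $g\in[0,1/2]$ such that, for all finite $A$,
$$1\le\Xi(A)\le e^{|A|/2},\qquad \big|\log\Xi(A)-g|A|\big|+\big|\log\Xi(A^\circ)-g|A|\big|\le Cb(A).\tag{8}$$
Indeed, $\log\Xi(A)$ is a sum over connected families of polymers in $A$, and the terms involving a given vertex have total absolute value at most one. Sharing each term among its vertices gives $g|A|$, up to the families that meet both $A$ and its complement. The bound for $A^\circ$ follows because $|A\setminus A^\circ|+b(A^\circ)\le Cb(A)$.

Thus (8) always applies to $\Xi_1$, with a constant $g_1$. It applies to $\Xi_0$ when $\kappa\le4$.

*Step 2: two reference states.* Set
$$Z_0=\Xi_0(\Lambda),\qquad Z_1=\tilde\lambda^nv^{-ds}\,\Xi_1(\Lambda^\circ),\qquad \bar Z=\max(Z_0,Z_1).$$
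Inserting polymers into the empty configuration shows that $Z_0\le Z$. If $\lambda\ge1/2$, inserting them into the configuration with all $dn-ds$ edges open shows that $Z_1\le Z$. If $\lambda<1/2$, then $Z_1\le(\sqrt e/2)^n\le1\le Z$. So $\bar Z\le Z$.

Suppose that $\kappa>4$. By (5), a component with $2\le|B|\le\bar r$ has weight at most $v^{-1/2}\kappa^{|B|}$. Let $T(A)$ be the total weight of the configurations on $A$ whose components have at most $\bar r$ vertices. We decompose according to the component of one vertex and use induction on $|A|$. Since $2/\kappa+Cv^{-1/2}\le1$, this gives
$$\Xi_0(A)\le T(A)\le(\kappa/2)^{|A|}.\tag{9}$$
Also $Z_1\ge\kappa^n$, so $\bar Z=Z_1$ in this case.

*Step 3: the weight of a skeleton.* Fix $\bar\omega$ and put $b=b^+(\bar\omega)$. Let $O=\Lambda\setminus U$, and let $F\subset O$ be the set of full vertices of $\bar\omega$. There are at most $b$ mixed vertices, so $b(F)\le2db$. Also $b(U)\le b+2ds$.

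Let $W(\bar\omega)$ be the total unnormalized weight of the configurations with this skeleton. We apply $S_j\le\tilde\rho^{\,j-1}$ to what remains of each component of $\bar\omega$ after the ordered polymers are inserted. This gives
$$W(\bar\omega)\le\Xi_0(U)\,\Xi_1(F)\,\tilde\lambda^{|O|}\prod_{|B|\ge2}2v^{-(b^+(B)-2d)/2}.$$
By (8) and the definition of $Z_1$,
$$\tilde\lambda^{|O|}\,\Xi_1(F)\le(\tilde\lambda e^{g_1})^{|O|}e^{Cb}\le\bar Z^{|O|/n}v^{d|O|/L}e^{C(b+s)}.$$
By (8) if $\kappa\le4$, and by (9) if $\kappa>4$,
$$\chi\,\Xi_0(U)\le\bar Z^{|U|/n}e^{C(b+s)}.$$
Therefore $W(\bar\omega)\,v^{h/2}\chi\le\bar Ze^{C(b+s)}$.

*Step 4: summation.* A skeleton is determined by its mixed vertices and the states of their edges. Each of its contours has more than $r$ vertices, so there are at most $b/r$ contours. Choosing a root, a size, a shape and edge states for each, we find at most $C^bn^{b/r}\le C^bL^{\eta b/6}$ skeletons with a given $b$. By (6),
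$$\mathbb E_{\pi,\beta}\big[(v^{1/2}L^{-\eta})^h\chi\big]\le\frac{\bar Z}Z\,e^{Cs}L^{2d\eta s}\sum_{b\ge0}(CL^{-\eta/6})^b\le\frac{\bar Z}Z\,L^{3d\eta s}.\tag{10}$$
Since $\bar Z\le Z$, the proposition follows. ■

We record one further consequence. If $\eta<1/(20d)$ and $\beta\le\log L$, then $1\le v^{1/2}L^{-\eta}\le L$. Combining (10) with the first bound in (6) then yields
$$Z\le\bar ZL^{4d\eta s}.\tag{11}$$

### A.2 Proof of Proposition 2

Fix a small $\eta$ and $r\ge6d/\eta$.

*Step 1: a parameter value.* Let $\bar\pi$ be uniform on $q$ labels. Put $\bar\theta_k=\theta^0_k$ for $k\le K$, and $\bar\theta_k=\theta_1^0$ for $K<k\le q$. We choose $q$, $v$ and a set $\mathcal A$ of ordered regions as follows.

For recovery, take $q=K$, $v=L^{1/(4d)}$ and $\mathcal A=\{1,\dots,K\}$. Then $\kappa>4$ and $\bar Z=Z_1$.

For shattering, take $q=\lceil\sqrt L\rceil$ and $\mathcal A=\{2,\dots,K\}$, and let $\lambda=v^d/q$ vary in $[1/2,2]$, so that $\kappa\le4$. At $\lambda=1/2$ we have $Z_1<1\le Z_0$. At $\lambda=2$ we have $Z_1\ge2^nv^{-ds}>e^{n/2}\ge Z_0$. By continuity we can choose $v$ with $Z_0=Z_1=\bar Z$. Then $\log v=(\log L)/(2d)+O(1)$.

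In both cases, set $\beta_L=\log(1+v)$. Note that $\lambda\ge1/2$ and
$$v^{-d}/\lambda\le CL^{-1/2}.\tag{12}$$

*Step 2: an event resembling the image.* Open the edges inside each $V_a$ with $a\in\mathcal A$, and close all others. Insert any compatible family of ordered polymers in each $V_a^\circ$ with $a\in\mathcal A$. If $1\notin\mathcal A$, also insert any compatible family of disordered polymers in $V_1^\circ$. For $a\in\mathcal A$, give label $a$ to every vertex of $V_a$ that is not detached by a polymer. Leave the other labels free.

Let $\mathcal C$ be the resulting set of pairs $(z,\omega)$. Its weight in (3) is
$$\prod_{a\in\mathcal A}v^{-b(V_a)/2}\lambda^{|V_a|}\,\Xi_1(V_a^\circ),$$
multiplied by $\Xi_0(V_1^\circ)$ if $1\notin\mathcal A$. By (8) and Step 1, this is at least
$$\bar Ze^{-Cs}\prod_{a\in\mathcal A}v^{-(b(V_a)-2d|V_a|/L)/2}.$$
Assumption 1 and (11) now give
$$\mathbb P(\mathcal C\mid\bar\pi,\beta_L)\ge\exp\Big\{-\Big(\frac I{4d}+4d\eta+o(1)\Big)t\Big\}.\tag{13}$$

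*Step 3: the data barely see the polymers.* Let $Q$ be the joint law given $\mathcal C$ at the parameter $(\bar\pi,\bar\theta,\beta_L)$, and let $Q(y)$ be the density of the data under it. Order the pixels. For $i\in V_a$, put
$$u_i=Q(\bar\theta_{z_i}\ne\theta_a^0\mid y_j,\ j<i),\qquad Y_i=\prod_{j:\,\|j-i\|_\infty\le r}\ \max_{a'}\frac{f_{a'}(y_j)}{f_{a(j)}(y_j)},$$
where $a(j)$ is the region of $j$. Every factor of $Y_i$ is at least one, and $E^0Y_i^2\le C$ by Assumption 2.

Let $a\in\mathcal A$. If $\bar\theta_{z_i}\ne\theta^0_a$, then $i$ is detached by one of a bounded number of polymers. Erase that polymer and give label $a$ to its hull. This maps into $\mathcal C$. For a fixed polymer, the preimages of a configuration have $w_1$ times its prior weight in total. The likelihood of $(y_j)_{j<i}$ under each preimage is at most $Y_i$ times that under the image. By (7) and (12),
$$u_i\le CY_iL^{-1/2}.\tag{14}$$

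Now let $a=1\notin\mathcal A$. Given $\omega$, the component of $i$ lies in $V_1$, within distance $r$ of $i$, and has an independent uniform label. Only $K-1$ labels have a wrong parameter. Hence $u_i\le(K-1)Y_i/(q-K+1)$, and (14) holds again.

Under $Q$, the law of $y_i$ given the earlier observations is $(1-u_i)f_a+u_if'$, where $f'$ is a mixture of the $f_{a'}$. We have
$$\mathrm{KL}\big(f_a\,\|\,(1-u)f_a+uf'\big)\le Cu^2,\qquad 0\le u\le1 .$$
For $u\le1/2$, this follows from Assumption 2 and the bound $-\log(1+x)\le-x+x^2$ for $x\ge-1/2$. For $u>1/2$, convexity bounds the left side by $\max_{a'}\mathrm{KL}(f_a\|f_{a'})<\infty$.

By the chain rule and (14), $E^0\log(p^0(y)/Q(y))\le Cn/L=Cs$. The negative part of this logarithm has mean at most one. By Markov's inequality, with $P^0$-probability tending to one,
$$Q(y)\ge p^0(y)\,e^{-s\sqrt{\log L}}.\tag{15}$$

*Step 4: prior mass.* Consider the parameters satisfying
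$$\Big|\tau_k-\frac1{q-k+1}\Big|\le n^{-4},\qquad|\theta_k-\bar\theta_k|\le n^{-1},\qquad k\le q .\tag{16}$$
The truncation allows them, since $H\ge q$. We may restrict $(\alpha,\sigma)$ to a compact set of admissible values with positive prior mass. From the beta density, the constraint on $\tau_k$ has probability at least $cn^{-4}e^{-Cq/(q-k+1)}$ for $k<q$, and at least $n^{-Cq}$ for $k=q$. So (16) has prior probability at least $e^{-Cq\log L}=e^{-o(t)}$.

Under (16), $|\pi_k-1/q|\le n^{-3}$ for $k\le q$. Merging all labels above $q$ with label 1 can only increase $Z$, so $Z(\pi,\beta)\le CZ(\bar\pi,\beta)$. Changing $\beta$ by at most $1/n$ changes $p(z\mid\pi,\beta)$ by a factor of at most $e^d$. Hence
$$p(z\mid\pi,\beta)\ge c\,p(z\mid\bar\pi,\beta_L)\qquad\text{for }z\in\{1,\dots,q\}^\Lambda,\ |\beta-\beta_L|\le1/n .$$
By Assumption 2, replacing $\bar\theta$ by $\theta$ changes the log-likelihood by $O_{P^0}(1)$, uniformly in such $z$ and $\theta$. Thus $m(y\mid\beta)\ge e^{-o(t)}\,\mathbb P(\mathcal C\mid\bar\pi,\beta_L)\,Q(y)$ with probability tending to one. We conclude by (13) and (15), taking $4d\eta<\varepsilon$. ■

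### A.3 Proof of Proposition 3

Put $X=\sum_a\sum_{i\in V_a}\psi_a(y_i)$ and $\mathcal Y_L=\{X\le\sqrt n\log L\}$. Chebyshev's inequality gives $P^0(\mathcal Y_L)\to1$.

Let $\Delta$ be the smallest distance between the $\theta^0_a$, and let $\mathcal K_a=\{k:|\theta_k-\theta^0_a|<\Delta/2\}$. These sets are disjoint, so $\pi(\mathcal K_a)\le1/2$ for all $a$ but at most one. Call $i\in V_a$ *wrong* if $z_i\notin\mathcal K_a$. There are at most $C\ell$ wrong pixels.

Fix a small $\eta$ and $r\ge6d/\eta$. We call an event *negligible* if its probability given $(\pi,\theta,\beta)$ is at most $e^{-Mt}$ for every $M$ and large $L$, uniformly in the parameters.

*Step 1: constraints on the parameters.* Let $D=1+\rho e^{2d\beta}$. On $\mathcal Y_L$, outside a negligible event, we have:

- **(E1)** $\ell\le nL^{-1/2}\log L$.
- **(E2)** If $D\le L^{3/4}$, then $\ell\ge cn/D$.

For (E1), given $z$, the variable $X$ is a sum of independent bounded terms with total mean at least $\ell$. If (E1) fails, Hoeffding's inequality bounds the probability of $\mathcal Y_L$ by $e^{-ct\log L}$.

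For (E2), let $n_k$ be the number of neighbours of $i$ with label $k$. Then
$$\sum_k\pi_ke^{\beta n_k}\le1+\rho\sum_k(e^{\beta n_k}-1)\le D .$$
Choose $a$ with $\pi(\mathcal K_a)\le1/2$. Given all other labels, a pixel of $V_a$ is wrong with probability at least $1/(2D)$. The number of wrong pixels therefore dominates a binomial variable with parameters $|V_a|$ and $1/(2D)$. By Chernoff's bound, (E2) fails with probability at most $e^{-cnL^{-3/4}}$.

It follows that we need only consider parameters with
$$\rho e^{2d\beta}\ge c\sqrt L/\log L,\tag{17}$$
because $\mathcal Y_L$ itself is negligible for the others. In particular $\beta\ge(1/(4d)-o(1))\log L$, so Proposition 1 applies. If also $\kappa\le4$, then $\rho\le Ce^{-d\beta(1-1/L)}$, and (17) gives
$$\beta\ge\Big(\frac1{2d}-o(1)\Big)\log L,\qquad\rho\le CL^{-1/2}\log L .\tag{18}$$

*Step 2: constraints on the configuration.* On $\mathcal Y_L$, outside a further negligible event, we have:

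- **(E3)** The hulls of small contours cover at most $\eta n$ vertices.
- **(E4)** If $\pi(\mathcal K_a)\le1/2$, then $V_a$ contains at most $\eta n$ singletons of $\omega$.
- **(E5)** If $\kappa\le4$, no set of at most $L^{1/2-2\eta}$ labels covers $\eta n$ singletons of $\omega$.

For (E3), the empty and complete configurations show that $Z\ge\max(1,\lambda)^nv^{-ds}$. By (4) and (5), each $\omega$ then has probability at most $v^{ds-b^+(\omega)/6}$. The hulls cover at most $\bar r\,b^+(\omega)$ vertices. So (E3) fails with probability at most $2^{dn}v^{ds-\eta n/(6\bar r)}\le e^{-n}$.

For (E4), given $\omega$, the singletons in $V_a$ are wrong independently, each with probability at least $1/2$. If there are more than $\eta n$ of them, (E1) has conditional probability at most $e^{-c\eta n}$.

For (E5), put $j=\lfloor L^{1/2-2\eta}\rfloor$. Choose the covered singletons, and $j$ representatives among them that include all the labels used. Each remaining singleton repeats the label of a representative with probability at most $j\rho$, and $j\rho\le L^{-\eta}$ by (18). So (E5) fails with probability at most $4^nL^{-\eta(\eta n-j)}$.

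Finally, Proposition 1 and Markov's inequality show that, outside an event of probability at most $e^{-(I/(4d)+\eta)t}$, we have:

- **(E6)** $\big(\tfrac12\log v-\eta\log L\big)h+\log\chi\le\big(\tfrac I{4d}+(3d+1)\eta\big)t$.

It remains to prove that, for some $\eta>0$ and all large $L$, conditions (E1)–(E6) exclude $\mathcal F_\varepsilon$. The proposition then holds with $c=\eta/2$.

Suppose not. Then there is a sequence of parameters and outcomes in $\mathcal F_\varepsilon$ that satisfy (E1)–(E6), with $\eta\to0$ and $L\to\infty$. We pass to subsequences freely.

*Step 3: limiting shapes.* By (17) and (E6), $h=O(s)$. By (6), $b^+(\bar\omega)=O(s)$. The constants here do not depend on $\eta$ or $r$.

List the non-singleton components $B_1,B_2,\dots$ of $\bar\omega$ by decreasing size, completing the list with empty sets. After rescaling they have bounded perimeter. By compactness in $BV$ [3, Theorem 3.23], we may assume that each $B_j$ converges in measure to a set $A_j$. No volume is lost in the limit, because $|B_j|\le n/j$ and (4) give
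$$\sum_{j>N}|B_j|\le(n/N)^{1/d}\sum_j|B_j|^{1-1/d}=O(nN^{-1/d}).$$
The terms of $h$ with $j>3^d$ are nonnegative. Lower semicontinuity of the perimeter therefore yields
$$\liminf h/s\ge\Sigma:=\sum_jJ(A_j).\tag{19}$$

Outside the hulls, $B_j$ lies in one component of $\omega$, so it carries one label. That label belongs to at most one $\mathcal K_a$. By (E1) and (E3), each $A_j$ lies in a single region, up to a null set.

The vertices of $U$ outside the hulls are singletons of $\omega$. By (E3) and (E4), every region, with at most one exception $R_{a_0}$, is thus partitioned by the sets $A_j$ that it contains.

A region $R_a$ partitioned in this way contributes at least $J_a$ to $\Sigma$, with equality only if it is a single $A_j$. To see this, suppose that $A=A_j\subset R_a$ and $0<|A|<|R_a|$. By subadditivity, the perimeters of the pieces add up to at least
$$\mathrm{Per}(A)+\mathrm{Per}(R_a\setminus A)=\mathrm{Per}(R_a)+2\,\mathrm{Per}(A;R_a).$$
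The identity holds because the traces of the two indicators on the Lipschitz boundary of $R_a$ sum to one. The relative perimeter $\mathrm{Per}(A;R_a)$ is positive because $R_a$ is connected.

The exceptional region contributes at least zero, with equality only if it contains no $A_j$ of positive volume.

Since $K\ge2$, we have $\Sigma>0$. By (19) and (E6), $\beta/\log L$ is bounded. We may assume that it converges to a limit $\xi$, and then
$$2d\,\xi\,\Sigma\le I.\tag{20}$$

*Step 4: the case $\kappa>4$.* Here (E6) gives $|U|=O(t)=o(n)$. So no region is exceptional, and $\Sigma\ge J_{\rm tot}$. By (17), $\xi\ge1/(4d)$. The left side of (20) is therefore at least $J_{\rm tot}/2$.

If shattering is asserted, then $I=J_{\rm tot}-J_1<J_{\rm tot}/2$, a contradiction.

If recovery is asserted, all these inequalities are equalities. Hence $\xi=1/(4d)$ and each region is a single $A_j$. The corresponding labels lie in the disjoint sets $\mathcal K_a$, so they are distinct. Also $D\le L^{1/2+o(1)}$, so (E1) and (E2) give $\ell=nL^{-1/2+o(1)}$. Recovery holds along the sequence, which contradicts $\mathcal F_\varepsilon$.

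*Step 5: the case $\kappa\le4$.* Since $\rho\ge1/H$, (18) rules out this case when $H\le L^\gamma$ with $\gamma<1/2$. Otherwise $\xi\ge1/(2d)$ and $\Sigma\ge J_{\rm tot}-J_1$. The left side of (20) is therefore at least $J_{\rm tot}-J_1$.

If $J_1<J_{\rm tot}/2$, this exceeds $I=J_{\rm tot}/2$, a contradiction.

If $J_1>J_{\rm tot}/2$, all these inequalities are equalities. Hence $\xi=1/(2d)$, and there is an exceptional region with $J_{a_0}=J_1$, which forces $a_0=1$. Each other region is a single $A_j$, with its label in $\mathcal K_a$, while $R_1$ contains no $A_j$ of positive volume.

By (E3), all but $o(n)$ pixels of $V_1$ are then singletons of $\omega$. By (E5), they carry at least $L^{1/2-o(1)}$ labels, and the most frequent label covers $o(n)$ of them. Finally, $D\le1+Ce^{d\beta(1+1/L)}=L^{1/2+o(1)}$, so (E1) and (E2) again give $\ell=nL^{-1/2+o(1)}$. Shattering holds along the sequence, which contradicts $\mathcal F_\varepsilon$. ■

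### A.4 Proof of Theorems 1 and 2

Fix $\varepsilon>0$ and take $c$ from Proposition 3. Apply Proposition 2 with $c/3$ in place of $\varepsilon$. The interval $|\beta-\beta_L|\le1/n$ has prior mass at least $L^{-C}$. So the marginal likelihood satisfies
$$m(y)\ge p^0(y)\,e^{-(I/(4d)+c/2)t}$$
on a set $\mathcal Y_L'$ with $P^0(\mathcal Y'_L)\to1$. Writing $\Pi(\cdot\mid y)$ for the posterior, we obtain
$$E^0\big[\Pi(\mathcal F_\varepsilon\mid y)\,\mathbf 1_{\mathcal Y_L\cap\mathcal Y_L'}\big]\le e^{(I/(4d)+c/2)t}\int_{\mathcal Y_L}\Pi(\mathcal F_\varepsilon\mid y)\,m(y)\,dy\le e^{-ct/2}.$$
The last inequality holds because the integral is the prior average of the probability bounded in Proposition 3. This proves both theorems.

Now let $\hat\beta$ maximize $m(y\mid\beta)$ over $[0,n]$. Proposition 2 bounds $m(y\mid\hat\beta)$ from below. Round $\hat\beta$ to the nearest multiple of $1/n$. This changes $p(z\mid\pi,\beta)$ by a factor of at most $e^d$, and it maps $\mathcal F_{2\varepsilon}$ into $\mathcal F_\varepsilon$. Summing the bound of Proposition 3 over the $n^2+1$ rounded values gives the last display for $\mathcal F_{2\varepsilon}$ and the posterior given $\hat\beta$, with the extra factor $e^d(n^2+1)$. The bound still tends to zero. ■
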